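# Lower Bounds on Exact Formulations of Assortment Optimization Under the Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Désir, Goyal, Jagabathula and Segev formulated assortment optimization under the Mallows model as a compact mixed integer program (MIP) with $n$ binary variables. We show that this number is optimal in the worst case, up to polylogarithmic factors, among exact formulations whose constraints do not depend on the prices. For all large $n$, there are concentration parameters in any given subinterval of $(0,\ln 2)$ for which every such formulation of polynomial size needs $\Omega(n/\log^4 n)$ integer variables. This holds for a single Mallows distribution with no constraints on the assortment, provided that the no-purchase option has central rank between $3$ and $n/2$. When the retailer must carry a particular set of products, we prove that such linear programs need size $2^{\Omega(\sqrt n)}$ for every positive concentration parameter and every no-purchase rank. Neither result uses a complexity assumption.

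## 1 Introduction

A retailer who decides which products to offer rarely does so only once. Margins change, and the decision is often one step of a larger planning problem. It is therefore useful to have a single system of constraints that describes demand, with the prices appearing only in the objective. For the multinomial logit (MNL) model and the Markov chain model, a linear program (LP) with $O(n)$ constraints does this [4, 5].

In the Mallows model, customers' rankings are concentrated around a central ranking, to a degree set by a parameter $\theta>0$. Désir et al. [1] gave a MIP for this model with $n$ binary variables and $O(n^3)$ continuous variables and constraints. They solved instances with up to 25 products and left scaling to larger instances open. We ask whether reformulation can remove the binary variables, or at least most of them.

Lower bounds of this kind are usually proved by storing a hard graph in the data of the model. A Mallows model offers little room for this. Once the products are listed in central order, its only data are the number $\theta$ and the rank $\rho$ of the no-purchase option.

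**Our results.** We consider formulations that return the exact optimal revenue for all nonnegative prices and whose constraints do not depend on the prices. Let $m$ be the number of inequalities and $k$ the number of integer variables.

- *No constraints on the assortment* (Theorem 4.1). Fix an open interval in $(0,\ln 2)$. For every large $n$, it contains a subinterval of values of $\theta$ for which $\log m+k\log n=\Omega(n/\log^3 n)$ whenever $3\le\rho\le n/2$. For these models, an LP needs size $2^{\Omega(n/\log^3 n)}$, and a MIP of polynomial size needs $\Omega(n/\log^4 n)$ integer variables.
- *Must-carry products* (Theorem 5.1). Suppose that every second product and the neighbors of the no-purchase option must be offered. Then for every $\theta>0$ and every $\rho$, an LP needs size $2^{\Omega(\sqrt n)}$, and a MIP of polynomial size needs $\Omega(\sqrt n/\log^2 n)$ integer variables. Under the MNL model, the same requirement merely turns some inequalities of the LP into equations.
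- *The continuous part can be reduced* (Theorem 3.2). In both settings, at most $n-1$ binary variables and $O(n^2)$ continuous variables and constraints suffice.

The first proof stores a graph with $N$ edges in the single number $\theta$, using only $O(N\log^2N)$ products. The second shows that one polytope of choice probabilities has faces projecting onto the stable set polytopes of all graphs on $\Theta(\sqrt n)$ vertices.

**Literature review.** Later work on this problem has concentrated on approximation. The journal version [2] of [1] gives approximation schemes in special regimes, and Rieger and Segev [3] give a quasi-polynomial scheme in general. We know of no earlier superpolynomial lower bound on formulations for the Mallows model.

Lower bounds on LP size go back to Yannakakis [6] and Fiorini et al. [7]. Göös, Jain and Watson [8] proved nearly exponential bounds for stable set polytopes. Cevallos, Weltge and Zenklusen [9] showed how to turn bounds for approximate LPs into bounds for MIPs. Building on both, Schade, Sinha and Weltge [10] proved that stable set and knapsack need almost linearly many integer variables. We use [9, 10] as black boxes, and our contribution is the pair of embeddings into the Mallows model. The knapsack bound of [10] does not apply directly, because the weights available to us are distinct powers of one number. A recent preprint [11] gives stable set polytopes with fully exponential extension complexity; we do not rely on it.

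## 2 Model and problem statement

**Notation.** The universe is $[n]=\{1,\dots,n\}$, listed in central order. Element $\rho$ is the no-purchase option, and the others are products. We write $q=e^{-\theta}$. For a graph $G$, $\mathrm{STAB}(G)$ is the convex hull of the indicator vectors of its stable sets.

**Mallows model.** A ranking with $d$ inversions has probability $q^d/\psi_n$, where $\psi_n=\prod_{i=1}^n\frac{1-q^i}{1-q}$. For $a\in S$, $\mathbb P(a|S)$ is the probability that $a$ is ranked first within $S$. Every ranking has positive probability, so $\mathbb P(a|S)$ strictly decreases when $S$ is enlarged.

**Problem statement.** Let $F\ni\rho$ be the set of elements that must be offered. The unconstrained problem has $F=\{\rho\}$. For $S\supseteq F$, the vector $p(S)\in\mathbb R^{[n]\setminus\{\rho\}}$ has entries $\mathbb P(a|S)$ on $S$ and $0$ elsewhere. We regard $p_\rho=1-\sum_{a\ne\rho}p_a$ as an affine function of $p$, and put
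$$P_F=\operatorname{conv}\{p(S):F\subseteq S\subseteq[n]\}.$$

An *$(m,k)$-formulation* is a system of $m$ linear inequalities and any number of linear equations, in which $k$ variables must be integers, together with an affine map $\pi$ to $\mathbb R^{[n]\setminus\{\rho\}}$. For every price vector $r\ge0$, the maximum of $r\cdot\pi$ over the feasible points must be attained and equal $\max_{S\supseteq F}r\cdot p(S)$. The coefficients may be arbitrary reals depending on $n,\theta,\rho,F$, but not on $r$.

In [1], several bounded programs are solved and the best value is kept. A standard disjunction merges $t$ such programs into one, with $\lceil\log_2t\rceil$ more binary variables and a factor $O(t)$ in size. The definition therefore covers that approach.

**Lemma 2.1** *Suppose that $F=\{\rho\}$, or that $F$ contains $\rho-1$ or $\rho+1$. After adding at most $n$ constraints to a formulation, $\pi$ maps every feasible point into $P_F$, and every $p(S)$ with $S\supseteq F$, $S\ne\{\rho\}$, is the image of a feasible point.*

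The proof is in Appendix A.

**Known lower bounds.** Call $H$ a *$\delta$-approximation* for $G$ if $\mathrm{STAB}(G)\subseteq H\subseteq(1+\delta)\mathrm{STAB}(G)$. A MIP *represents* $H$ if $H$ is the convex hull of an affine image of its feasible set. We use two results.

1. [9, Theorem 4 and Lemma 6] Suppose that a MIP with $m$ inequalities and $k$ integer variables represents a $\delta$-approximation, where $0<\delta\le1$. Then an LP with $(m+|V(G)|)(1+k/\delta)^{O(k)}$ inequalities represents a $2\delta$-approximation.
2. [10, Theorem 1.2 and Section 2] For some $\varepsilon>0$, there are bounded-degree graphs without isolated vertices for which every LP representing an $(\varepsilon/|V|)$-approximation has size $2^{\Omega(|V|/\log|V|)}$. They are built from any sufficiently strong constant-degree expanders of odd order, so there is one within a constant factor of every large size.

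Taking $\delta=N^{-2}$ gives the following statement, which is trivial when $k\ge N$.

**Lemma 2.2 (from [9, 10])** *For every large $N$, there is a graph $G_N$ with at most $N$ edges and no isolated vertices such that every MIP representing an $N^{-2}$-approximation for $G_N$ satisfies $\log m+k\log N=\Omega(N/\log N)$.*

## 3 Choice probabilities: an integral expression

Both lower bounds use an expression in which each competing product contributes a single factor. It is closely related to the product formulas of Bufetov and Chen [12] for infinite Mallows permutations. Our derivation follows [1, Theorem 3.2] in conditioning on the products ranked ahead of the chosen one. The moment computation is a case of Ramanujan's $q$-beta integral.

**Theorem 3.1 (Integral form)** *For $a\in S$, we have $\mathbb P(a|S)=\int_0^\infty w_{a,S}(t)\,dt$, where*
$$w_{a,S}(t)=\kappa q^a\prod_{j\in S,\ j\le a}\frac1{1+tq^j}\prod_{j\in S,\ j\ge a}\frac1{1+tq^{j+1}},\qquad \kappa=\frac{1-q}{\theta}.$$

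**Proof.** Let $A\subseteq[n]\setminus S$ be the set ranked ahead of $a$, and let $\ell=|A|$. There are $\sum_{j\in A}j-\ell(\ell+1)/2$ inversions between $A$ and its complement. There are $a-1-\ell+|\{j\in A:j>a\}|$ inversions between $a$ and the elements behind it. The orders within $A$ and behind $a$ contribute the weight $\psi_\ell\psi_{n-1-\ell}$. Hence
$$\mathbb P(a|S)=q^a\sum_{\ell=0}^{n-1}c_\ell\,[t^\ell]\,\Pi_a(t),\qquad c_\ell=q^{-(\ell+1)(\ell+2)/2}\,\frac{\psi_\ell\psi_{n-1-\ell}}{\psi_n},\tag{1}$$
where $[t^\ell]$ extracts a coefficient and
$$\Pi_i(t)=\prod_{j\notin S,\ j\le i}(1+tq^j)\prod_{j\notin S,\ j>i}(1+tq^{j+1}).$$

Let $W(t)=\prod_{j=1}^{n+1}(1+tq^j)^{-1}$ and $\mu_\ell=\int_0^\infty t^\ell W\,dt$ for $\ell\le n-1$. Multiply the identity $(1+tq)W(t)=(1+tq^{n+2})W(qt)$ by $t^\ell$ and integrate. For $\ell\le n-2$ this gives
$$\frac{\mu_{\ell+1}}{\mu_\ell}=q^{-\ell-2}\,\frac{1-q^{\ell+1}}{1-q^{n-1-\ell}}=\frac{c_{\ell+1}}{c_\ell}.$$
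So $c_\ell=\kappa\mu_\ell$ for some $\kappa$ independent of $\ell$, and $\mathbb P(a|S)=\kappa q^a\int\Pi_aW\,dt$. Cancelling factors gives the stated integrand. The case $S=\{a\}$ gives $1=\kappa\theta/(1-q)$. ∎

Rescaling $t$ shows that the formula is unchanged when all indices are shifted by the same amount. Comparing integrands also gives
$$\mathbb P(a+1|S)=q\,\mathbb P(a|S)\qquad\text{if }a,a+1\in S.\tag{2}$$

**Theorem 3.2 (A smaller MIP)** *For all $\theta>0$, $\rho$ and $F$, there is a formulation with $n-|F|$ binary variables and $O(n^2)$ continuous variables and constraints.*

**Proof.** Let $x_i$ indicate whether $i\in S$, with $x_i=1$ on $F$. The continuous variables are $p$ and the coefficients of polynomials $\Gamma_i,\Pi_i$ of degree at most $n$, for $0\le i\le n$. Require $\Gamma_0=1$, $\Pi_0=\Gamma_n$, and the following for each $i\in[n]$.

- If $x_i=1$, then $\Gamma_i=\Gamma_{i-1}$, $\Pi_i=\Pi_{i-1}$, and $p_i$ is given by (1).
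- If $x_i=0$, then $\Gamma_i=(1+tq^{i+1})\Gamma_{i-1}$, $(1+tq^{i+1})\Pi_i=(1+tq^i)\Pi_{i-1}$, and $p_i=0$.

These equations force $\Pi_i$ to be the polynomial defined above, so $p=p(S)$. All the resulting values lie in $[0,2^n]$. Each of the $O(n^2)$ conditional scalar equations can therefore be written as two big-$M$ inequalities. ∎

## 4 Unconstrained assortments: a nearly linear lower bound

**Theorem 4.1 (Unconstrained problem)** *Let $I\subseteq(0,\ln2)$ be a nonempty open interval. There is $c>0$ such that, for every large $n$, some open interval $I_n\subseteq I$ of length at least $2^{-n}$ has the following property. If $\theta\in I_n$, $3\le\rho\le n/2$ and $F=\{\rho\}$, then every $(m,k)$-formulation satisfies*
$$\log m+k\log n\ \ge\ c\,n/\log^3n.$$

Fix an open interval $\hat I\subseteq\{e^{-\theta}:\theta\in I\}$ whose closure lies in $(1/2,1)$. Constants in this section depend only on $\hat I$.

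The proof has two steps. We first encode stable sets as the near-solutions of one equation in distinct powers of $q$. We then show that the squared residual of this equation is almost an affine function of the choice probabilities.

**Lemma 4.2 (Sums of powers)** *Let $N$ be large, and let $G$ have at most $N$ edges and no isolated vertices. There are an integer $D$ with $N\le D=O(N\log^2N)$, sets $E_0\subseteq E\subseteq\{0,\dots,D\}$, a number $T\in[0,2]$, a family of "good" vectors in $\{0,1\}^E$, and an open subinterval of $\hat I$ of length $\Omega(4^{-D})$, such that:*

1. *$E_0$ is identified with $V(G)$, and the restrictions of the good vectors to $E_0$ are exactly the indicator vectors of stable sets.*
2. *For $q$ in the subinterval, $s(x)=\sum_{j\in E}x_jq^j$ satisfies $|s(x)-T|\le q^{2D}$ if $x$ is good, and $|s(x)-T|\ge q^D/4$ otherwise.*

The proof is in Appendix B.

Suppose that $5D\le n/2$, and shift the indices so that the no-purchase option has index $3$. Since $3\le\rho\le n/2$, the indices $1,\dots,5D$ all exist. For $j\in E$ and $x\in\{0,1\}^E$, put
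$$\eta=q^{4D},\qquad a_j=4D-1+j,\qquad B=\{1,3,4,5\},\qquad S_x=B\cup\{a_j:x_j=1\}.$$

By (2), the inequality $p_4\le qp_3$ is valid for $P_F$, and it is tight exactly when $4$ is offered. On that face, $p_5\le qp_4$ is valid, and it is tight exactly when $5$ is offered. Make both tight, and set $p_a=0$ for every product outside $B\cup\{a_j:j\in E\}$. This defines a face $\mathcal F$ of $P_F$, which is the convex hull of the points $p(S_x)$ and $p(S_x\setminus\{1\})$.

**Lemma 4.3 (Quadratic penalty)** *There are a constant $C\ge1$ and affine functions $\Theta$ and $\xi_j$, $j\in E$, such that for large $D$ and all $x$:*

1. *At $p(S_x)$, we have $(1-C\eta)x_j\le\xi_j\le x_j$ and $|\Theta-(s(x)-T)^2|\le C\eta$.*
2. *At $p(S_x\setminus\{1\})$, we have $0\le\xi_j\le C$ and $\Theta\ge1$.*

**Proof.** The products $a_j$ take demand from both $1$ and $3$. We combine these two losses so that their first-order terms cancel.

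*Part 1: the functions $\xi_j$.* Let $\nu=\kappa\int_0^\infty\prod_{i\in B}(1+tq^i)^{-1}dt$ and $\xi_j=p_{a_j}/(\nu q^{a_j})$. If $x_j=1$, the factors of $w_{a_j,S_x}$ that come from $S_x\setminus B$ have a product between $1-O(\eta)t$ and $1$. The function $t\prod_{i\in B}(1+tq^i)^{-1}$ is integrable, so the first bound on $\xi_j$ follows. Without product $1$, the product of the three remaining factors from $B$ is still integrable, which gives the second.

*Part 2: a second-order expansion.* For $a\in\{1,3\}$, Theorem 3.1 gives
$$\mathbb P(a|S_x)=\int_0^\infty w_{a,B}(t)\prod_{j\in E}(1+t\eta q^j)^{-x_j}\,dt .$$
The product equals $\mathbb E\,e^{-tZ}$, where $Z=\eta\sum_jx_jq^je_j$ and the $e_j$ are independent standard exponential variables. Write $s=s(x)=O(1)$ and $s_2=\sum_jx_jq^{2j}$. Then
$$\mathbb EZ=\eta s,\qquad \mathbb EZ^2=\eta^2(s^2+s_2),\qquad \mathbb EZ^3\le6\eta^3s^3.$$
Since $w_{a,B}(t)=O(t^{-5})$, the moments $\mu_{a,i}=\int t^iw_{a,B}\,dt$ are finite for $i\le3$. Using $|e^{-y}-1+y-y^2/2|\le y^3/6$ for $y\ge0$, we obtain
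$$\mathbb P(a|S_x)=\mu_{a,0}-\mu_{a,1}\eta s+\tfrac12\mu_{a,2}\eta^2(s^2+s_2)+O(\eta^3).\tag{3}$$

*Part 3: the sign.* The ratio
$$\frac{w_{3,B}(t)}{w_{1,B}(t)}=q^2\,\frac{1+tq^2}{1+tq^3}$$
is strictly increasing in $t$. The density proportional to $t\,w_{3,B}$ therefore has a larger mean than the density proportional to $t\,w_{1,B}$. That is,
$$\gamma=\frac12\left(\frac{\mu_{3,2}}{\mu_{3,1}}-\frac{\mu_{1,2}}{\mu_{1,1}}\right)>0.$$
By continuity, $\gamma$ is bounded away from zero on $\hat I$. Define
$$\Lambda=\frac{p_3-\mu_{3,0}}{\mu_{3,1}}-\frac{p_1-\mu_{1,0}}{\mu_{1,1}},\qquad \Theta=\frac{\Lambda}{\gamma\eta^2}-\sum_{j\in E}(q^{2j}+2Tq^j)\,\xi_j+T^2 .$$
At $p(S_x)$, equation (3) gives $\Lambda=\gamma\eta^2(s^2+s_2)+O(\eta^3)$. With Part 1, this yields $\Theta=(s-T)^2+O(\eta)$.

Removing product $1$ increases $p_3$ and lowers $p_1$ from $\mu_{1,0}-O(\eta)$ to $0$. Then $\Lambda=\Omega(1)$, so $\Theta\ge\Omega(\eta^{-2})-O(1)\ge1$. ∎

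**Proof of Theorem 4.1.** Apply Lemma 4.2 to the graph $G_N$ of Lemma 2.2, with $N=\Theta(n/\log^2n)$ chosen so that $5D\le n/2$. Let $I_n$ be the resulting interval of values of $\theta$. Its length is $\Omega(4^{-D})$, which is at least $2^{-n}$ for large $n$.

Take any formulation and apply Lemma 2.1. Impose on its image the equations of $\mathcal F$ and the inequality $\Theta\le(C+1)\eta$. Every point $p(S_x)$ with $x$ good is still attained, because $(s(x)-T)^2\le\eta$. Call these points good.

The image of any remaining feasible point is a convex combination of the points generating $\mathcal F$. The function $\Theta+C\eta$ is nonnegative at all of them, and it is at least $q^{2D}/16$ at those that are not good. At the combination it is at most $(2C+1)q^{4D}$. Hence the points that are not good have total weight $O(q^{2D})$.

Add continuous variables $y\in\mathbb R^{E_0}$ with $0\le(1-C\eta)y_j\le\xi_j$. Let $H$ be the convex hull of the feasible vectors $y$. The good points show that $\mathrm{STAB}(G_N)\subseteq H$.

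For the other inclusion, take weights $\lambda\ge0$ and let $\alpha$ be the largest weight of a stable set, so that each $\lambda_j\le\alpha$. The sum $\sum_{j\in E_0}\lambda_j\xi_j$ is at most $\alpha$ at good points and at most $2NC\alpha$ at the others. Since $D\ge N$, every feasible $y$ satisfies
$$\lambda\cdot y\le\frac{1+O(Nq^{2D})}{1-C\eta}\,\alpha\le(1+N^{-2})\,\alpha .$$
As $y\ge0$ and $\mathrm{STAB}(G_N)$ is down-closed, $H$ is an $N^{-2}$-approximation. We have added $O(n)$ inequalities and no integer variables, so Lemma 2.2 gives the bound. ∎

The length of $I_n$ allows $e^{-\theta}$ to be a rational number with $O(n)$ bits. One can also keep $\theta$ fixed as $n$ grows.

**Corollary 4.4** *There is a dense set of $\theta\in(0,\ln2)$ for each of which the following holds for infinitely many $n$: every formulation with $F=\{\rho\}$ and $3\le\rho\le n/2$ satisfies $\log m+k\log n\ge n/\log^4n$.*

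**Proof.** For each $n_0$, Theorem 4.1 shows that the set of $\theta$ for which this holds at some $n\ge n_0$ contains a dense open set. Apply Baire's theorem. ∎

## 5 Must-carry products: a lower bound for every $\theta$

One purpose of the MIP in [1] is to accommodate business constraints. With a very simple constraint, we obtain a lower bound that needs no special choice of $\theta$ or $\rho$.

**Theorem 5.1 (Must-carry products)** *Let $n$ be large and $N=\lfloor\sqrt n/9\rfloor$. Let $\theta>0$ and $\rho\in[n]$ be arbitrary, and let $F$ consist of the even indices together with $\{\rho-1,\rho,\rho+1\}\cap[n]$. Then:*

1. *For every graph $G$ on at most $N$ vertices, some face of $P_F$ maps affinely onto $\mathrm{STAB}(G)$.*
2. *Every $(m,0)$-formulation has $m\ge1.5^N-1$.*
3. *Every $(m,k)$-formulation has $\log m+k\log n=\Omega(\sqrt n/\log n)$, with an absolute constant.*

**Proof.** The choice probabilities of the must-carry products determine certain polynomials whose roots record the absent products. We recover these polynomials linearly and use their signs to cut out faces.

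Let $d=4N$. Choose odd indices $b_i=b_0+i(2d+2)$ for $0\le i\le d+1$, all on one side of $\{\rho-1,\rho,\rho+1\}$. There is room because $2(d+1)^2\le(32/81+o(1))n$.

Put $U=F\cup\{b_1,\dots,b_d\}$, and restrict to the face on which $p_a=0$ for all $a\notin U$. Its assortments are $S=U\setminus\{b_i:i\in Y\}$ for $Y\subseteq[d]$. Let $y$ be the indicator vector of $Y$. Call a function of $Y$ *visible* if it is an affine function of $p(S)$. The zeros of a visible function that is nonnegative on a face generate a subface.

With $v_i=q^{b_i}$, define for $0\le c\le d$
$$\Phi_c(t)=\prod_{i\in Y,\ i\le c}(1+tv_i)\prod_{i\in Y,\ i>c}(1+tqv_i).$$

*Part 1: all coefficients of $\Phi_c$ are visible.* The must-carry products between $b_c$ and $b_{c+1}$ are $a=b_c+2\ell+1$ for $0\le\ell\le d$. Theorem 3.1 gives $\mathbb P(a|S)=\int\Phi_c\,w_{a,U}\,dt$. Over a common denominator, $w_{a,U}=q^aB_\ell W$, where
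$$B_\ell(t)=\prod_{i=1}^{\ell}(1+tq^{b_c+2i})\prod_{i=\ell+1}^d(1+tq^{b_c+2i+1}).$$
Here $W$ is positive on $[0,\infty)$, does not depend on $\ell$ or $Y$, and decays like $t^{-|U|-1-d}$. Since $|U|\ge d+1$, the function $t^{2d}W$ is integrable.

For $i\in[d]$, the polynomial $B_\ell$ vanishes at $t=-q^{-b_c-2i}$ exactly when $\ell\ge i$. So $B_0,\dots,B_d$ form a basis of the polynomials of degree at most $d$. The linear map $\Phi\mapsto(\int\Phi B_\ell W\,dt)_\ell$ is injective on this space, because an element of its kernel satisfies $\int\Phi^2W\,dt=0$. Its inverse expresses $\Phi_c$ linearly in $p(S)$.

Next,
$$\Phi_i(t)-\Phi_{i-1}(t)=y_i(1-q)v_i\,t\prod_{l\in Y,\ l<i}(1+tv_l)\prod_{l\in Y,\ l>i}(1+tqv_l).\tag{4}$$
The coefficient of $t$ shows that each $y_i$ is visible.

*Part 2: one absent product in each pair.* The coefficient $[t^{2N+1}]\Phi_d$ is nonnegative, and it vanishes exactly when $|Y|\le2N$. Pass to that face, and then to its subface $\sum_iy_i=2N$. There,
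$$[t^{2N}]\Phi_c=q^{e_c},\qquad e_c=\sum_ib_iy_i+\sum_{i>c}y_i .$$
So both $e_c$ and $q^{e_c}$ are visible on this face. For any constant $e$, the function $q^{e_c-e}-1+\theta(e_c-e)$ is nonnegative and vanishes only when $e_c=e$. We may therefore pass to the face on which
$$e_{2i}=\sum_{j=1}^{2N}b_{2j-1}+N(2d+2)+(2N-i)\qquad\text{for }0\le i\le2N.$$
Consecutive differences give $y_{2i-1}+y_{2i}=1$. Put $z_i=y_{2i}$. The equation for $i=2N$ then says that $\sum_iz_i=N$. Conversely, every $z\in\{0,1\}^{2N}$ with $N$ ones satisfies all these equations.

*Part 3: detecting pairs.* For $1\le j<i\le2N$, evaluate $\Phi_{2i}-\Phi_{2i-1}$ at $t=-1/v_{2j-1}$. By (4), the value is zero if $z_i=0$. It is also zero if $z_j=0$, since then $2j-1\in Y$.

If $z_i=z_j=1$, no factor vanishes. The negative factors are $t$ and those with $l\in Y$, $l<2j-1$. By Part 2 there are exactly $j-1$ such indices $l$, so the sign is always $(-1)^j$. After rescaling, we have a visible function $Z_{ij}$ with
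$$Z_{ij}=0\ \text{ if }z_iz_j=0,\qquad Z_{ij}\ge1\ \text{ if }z_iz_j=1 .$$
Pass to the face on which $Z_{N+i,i}=0$ for all $i\le N$. Since $z$ has $N$ ones, this means that $z_{N+i}=1-z_i$. The assortments of the resulting face $\mathcal C$ are indexed by all $(z_1,\dots,z_N)\in\{0,1\}^N$.

*Part 4: the bounds.* Identify $V(G)$ with a subset of $[N]$, and set $Z_{ij}=0$ for the edges of $G$. This gives a face of $\mathcal C$ whose image under $(z_i)_{i\in V(G)}$ is $\mathrm{STAB}(G)$, which proves statement 1. Statement 3 follows from Lemmas 2.1 and 2.2 with $G=G_{\lfloor N/2\rfloor}$.

For statement 2, consider for each $A\subseteq[N]$ the visible function
$$1-\sum_{i\in A}z_i+\sum_{i,j\in A,\ j<i}Z_{ij}.$$
If $|A\cap\operatorname{supp}z|=h$, its value is at least $(h-1)(h-2)/2\ge0$. It equals $1$ when $h=0$ and $0$ when $h=1$. By Lemma 2.1 and Yannakakis's factorization theorem [6], the positive entries of this matrix, indexed by $(A,z)$, are covered by $m+1$ rectangles of positive entries. Kaibel and Weltge [13] showed that a rectangle containing no pair with $h=1$ contains at most $2^N$ of the $3^N$ pairs with $h=0$. Hence $m+1\ge1.5^N$. ∎

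**Extensions and future work.** Lee, Raghavendra and Steurer [14] showed that some $N$-vertex stable set polytopes need semidefinite lifts of size $2^{N^{\Omega(1)}}$. By statement 1, the polytope $P_F$ of Theorem 5.1 needs semidefinite lifts of size $2^{n^{\Omega(1)}}$ for every $\theta>0$. The embedding in Section 4 works for any graph with at most $N$ edges and no isolated vertices, so any improvement of Lemma 2.2 improves Theorem 4.1.

Our bounds do not rule out small formulations with a fixed relative error, or formulations rebuilt freely for each price vector. For the unconstrained problem, we leave open the cases $\rho\le2$, $\rho>n/2$ and $\theta\ge\ln2$, and whether a similar bound holds for every $\theta<\ln2$.

## A Proof of Lemma 2.1

By separation, the image of every feasible point is coordinatewise at most some point of $P_F$.

Fix $S\supseteq F$ with $S\ne\{\rho\}$, and let $r$ be the indicator vector of $S\setminus\{\rho\}$. For any other assortment $S'$,
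$$r\cdot p(S')\le r\cdot p(S\cap S')=1-\mathbb P(\rho|S\cap S')\le1-\mathbb P(\rho|S)=r\cdot p(S).$$
The first inequality is strict if $S\subsetneq S'$, and the second is strict otherwise. So $p(S)$ is the unique maximizer of $r$ over $P_F$, and it remains so when $r$ is slightly perturbed to be strictly positive. For the perturbed prices, an optimal feasible point must have image $p(S)$.

**Case 1: $F=\{\rho\}$.** Add the constraints $\pi\ge0$. Suppose that $0\le y\le p\in P_F$, and let $\lambda$ be any vector, with positive part $\lambda^+$. For some $S$ we have
$$\lambda\cdot y\le\lambda^+\cdot p\le\lambda^+\cdot p(S)\le\lambda\cdot p(S^+),$$
where $S^+$ is obtained from $S$ by deleting the products with $\lambda_a<0$. Hence $y\in P_F$.

**Case 2: $F$ contains $\rho\pm1$.** By (2), $P_F$ lies in the hyperplane $\sum_{a\ne\rho}p_a+q^{\mp1}p_{\rho\pm1}=1$. Impose this equation on $\pi$. Its coefficients are positive, so a point of the hyperplane that is dominated by $p\in P_F$ equals $p$.

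In both cases every $p(S)$ satisfies the added constraints. ∎

## B Proof of Lemma 4.2

We lay out $G$ as a network with few distinct displacements, express the network as one polynomial multiplication, and choose $q$ so that a sum of powers performs this multiplication.

*Part 1: a layered network.* There are layers $0,\dots,K$. Each consists of cells placed at distinct integer rows. Each step $i\in[K]$ has three shifts $c_{i,0},c_{i,1},c_{i,2}$, with repetition allowed. A cell at row $a$ of layer $i-1$ is *linked* to a cell at row $a'$ of layer $i$ exactly when $a'-a$ is one of these shifts. Let $R=2^\ell$ be the least power of two with $R\ge4N$.

In layer 1, each vertex of $G$ receives a run of consecutive rows in $[0,R)$, with one row for each of its half-edges. Runs are separated by an empty row. Layer 0 is a copy of layer 1, and the shifts of step 1 are $0$ and $1$. The links of this step connect all cells of each vertex, and never connect different vertices.

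Next we move the two half-edges of edge number $e=0,1,\dots$ to rows $2e$ and $2e+1$. By Beneš's theorem [15], every permutation of $\{0,\dots,R-1\}$ is a composition of $2\ell-1$ stages, each of which swaps some pairs that differ in one fixed bit $j$. In such a stage, a half-edge moves from $a$ to $a+b2^j$ for some $b\in\{-1,0,1\}$. We use two steps for it:
$$a\ \longrightarrow\ a+2bR\ \longrightarrow\ a+b2^j.$$
Their shifts are $2b'R$ and $b'(2^j-2R)$, respectively, for $b'\in\{-1,0,1\}$. Following a shift with $b'\ne b$ backward or forward from the middle cell leads outside $[0,R)$. So each middle cell is linked only to its own predecessor and successor.

The last layer has a cell at row $2e+1$ for each edge $e$, and the last step has shifts $0$ and $1$. Thus $K=4\ell$. Links with shift $1$ in the last step are *conflict links*, and all other links are *equality links*.

Assign a bit to each cell so that equality links have equal ends and no conflict link has two ones. Such assignments correspond exactly to the stable sets of $G$, read from one cell per vertex in layer 0.

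*Part 2: one polynomial multiplication.* Let $\delta_i=K+i$ and $\phi_i=\delta_1+\dots+\delta_i\le2K^2$, with $\phi_0=0$. Let $\epsilon_{i,b}=1$ if $c_{i,b}$ is the conflict shift of the last step, and $\epsilon_{i,b}=-1$ otherwise. For an arbitrary assignment of bits $g_{a,i}$ to the cells, define
$$g=\sum_{\text{cells }(a,i)}g_{a,i}X^{\phi_i}Y^a,\qquad u=\sum_{b=0}^2X^{4K^2b}\Big(1+\sum_{i=1}^K\epsilon_{i,b}X^{\delta_i}Y^{c_{i,b}}\Big).$$

In the product $ug$, the three values of $b$ use disjoint ranges of $X$-exponents. Within one range, the exponents are $\phi_j$ and $\phi_j+\delta_i$. The only coincidences among them are $\phi_{i-1}+\delta_i=\phi_i$. Indeed, distinct $\phi$'s differ by more than $K$, any two $\delta$'s differ by less than $K$, and the sum of two $\delta$'s exceeds every single one.

Each coefficient of $ug$ is therefore one of the following linear forms in the bits. We give it the label $\sigma$ shown.

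| Coefficient | $\sigma$ |
|---|---|
| zero, or the difference of the ends of an equality link | $0$ |
| one bit, or the sum of the ends of a conflict link | $1$ |
| the negative of one bit | $-1$ |

Every link occurs in some coefficient. Hence an assignment satisfies all links exactly when each coefficient lies in $\{0,\sigma\}$. Call such an assignment *admissible*.

All $Y$-exponents lie in $[-5R,5R]$, so substituting $Y=z$ and $X=z^{11R}$ keeps distinct monomials distinct. Now $u(z)$ is a polynomial with coefficients in $\{0,\pm1\}$ and $u(0)=1$. Also $g(z)=\sum_{v\in V}g_vz^v$ for a set $V$ of nonnegative integers. Choose $M\ge N$ with
$$\deg u+\max V\le M=O(K^2R)=O(N\log^2N).$$
Let $\sigma_i$ be the label of the coefficient of $z^i$, for $0\le i\le M$. All coefficients of $ug$ lie in $[-2,2]$.

*Part 3: choosing $q$.* There are a finite set $J$ of positive integers and a number $q_0\in\hat I$ with $\sum_{j\in J}q_0^j=1$. To see this, take $q_1<q_2$ in $\hat I$ and form the usual greedy expansion of $1$ in distinct positive powers of $q_1$. Since $q_1>1/2$, the remainder after step $j$ is at most $q_1^j$. A long enough finite part of the expansion has sum at most $1$ at $q_1$ and greater than $1$ at $q_2$. The intermediate value theorem gives $q_0$.

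Let $h=\max J$ and $f(z)=1-\sum_{j\in J}z^j$. Fix an integer $L>h$ with $q_0^L\le2^{-h}/10$, and fix $q_-\in\hat I$ below $q_0$. These choices depend only on $\hat I$.

For $0<q\le q_0$ we have $|u(q^L)-1|\le0.1$. The function $f(q)u(q^L)-q^{2LM}$ is negative at $q_0$, and it is positive at $q_-$ for large $M$. Let $q_*\in(q_-,q_0)$ be a zero. With $\beta=q_*^L$ and $f_*=f(q_*)$, we have
$$f_*\,u(\beta)=\beta^{2M},\qquad 0.9\,\beta^{2M}\le f_*\le1.2\,\beta^{2M}.\tag{5}$$

*Part 4: the sum of powers.* Let $D=3LM$. The set $E$ contains the exponents $2LM+Lv$ for $v\in V$, and a *block* $Li+(\{0\}\cup J)$ for each $i$ with $\sigma_i\ne0$. These parts are disjoint. For $x\in\{0,1\}^E$, put
$$g_v=x_{2LM+Lv},\qquad W_i=\sum_{j\in\{0\}\cup J}x_{Li+j}\,q_*^j\in[0,2].$$
Let $E_0$ consist of the exponents of the cells from which the stable set is read.

Call block $i$ *regular* if it selects exactly $\{0\}$, so that $W_i=1$, or exactly $J$, so that $W_i=1-f_*$. An irregular block either selects $0$ and something else, or selects a proper subset of $J$. In both cases $|W_i-1|\ge q_*^h\ge2^{-h}$.

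Let $\tau_i=1$ if $\sigma_i=1$, and $\tau_i=1-f_*$ if $\sigma_i=-1$. Set $T=\sum_{\sigma_i\ne0}\tau_i\beta^i\in[0,2]$. At $q=q_*$,
$$s(x)-T=\beta^{2M}g(\beta)+\sum_{\sigma_i\ne0}(W_i-\tau_i)\beta^i.\tag{6}$$

**Case 1: some block is irregular.** Let $i$ be the first one. Its term in (6) has absolute value at least $(2^{-h}-f_*)\beta^i$. Later blocks contribute at most $2\beta^{i+1}/(1-\beta)\le2^{-h}\beta^i/4$. Earlier blocks and the term in $g$ contribute at most $(f_*+\beta^{2M})/(1-\beta)$. Therefore
$$|s(x)-T|\ge\tfrac34\,2^{-h}\beta^M-4\beta^{2M}\ge\beta^{3M}.$$

**Case 2: all blocks are regular.** Then $W_i-\tau_i=-f_*H_i$, where the two states of block $i$ give the two values $H_i\in\{0,\sigma_i\}$. Put $H_i=0$ when $\sigma_i=0$, and let $H(z)=\sum_iH_iz^i$. By (5) and (6),
$$s(x)-T=f_*\cdot(ug-H)(\beta).$$
Call $x$ *good* if all its blocks are regular and $ug=H$ as polynomials. Good vectors correspond exactly to admissible assignments, which proves statement 1 of the lemma. They satisfy $s(x)=T$ at $q_*$.

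If $ug\ne H$, the difference is a nonzero integer polynomial of degree at most $M$ with coefficients in $[-3,3]$. Its lowest term dominates, so
$$|s(x)-T|\ge f_*\beta^M\Big(1-\frac{3\beta}{1-\beta}\Big)\ge\tfrac12\beta^{3M}.$$

Thus at $q_*$, every vector that is not good has $|s(x)-T|\ge q_*^D/2$.

Finally, keep $T$ fixed and vary $q$. The derivative of $s(x)$ in $q$ is at most $(1-q)^{-2}=O(1)$ on $\hat I$. So on an open interval of length $\Omega(4^{-D})$ immediately below $q_*$, each $s(x)$ changes by at most $4^{-D}\le\min\{q^{2D},q^D/4\}$. This proves statement 2. ∎
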